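# Minimax Estimation of the Fisher Information of a Smoothed Density for Every Noise Level, Smoothness, and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent draws from an $\alpha$-Hölder density $f$ that is bounded away from zero on $[-1,1]^d$, and we estimate the Fisher information of $f*\varphi_t$, where $\varphi_t$ is the $N(0,tI_d)$ density. Kotekal (2025) found the minimax rate for $d=1$, $\alpha\ge1$, and $t$ sufficiently small or sufficiently large. We find it for all $d\ge1$, $\alpha>0$, and $t>0$. Our bounds match up to constants, except for a logarithmic factor in one window of noise levels when $\alpha<d/6$. In particular, we prove Kotekal's conjecture on intermediate noise levels, and we identify the exact smoothness below which the known formula fails. For rough densities the rate has new phases: the $k$-th order term of the functional governs it at some noise level for every $3\le k<d/(2\alpha)$.

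## 1. Introduction

Information measures of Gaussian-smoothed distributions arise in the study of noisy neural networks (Goldfeld et al., 2020) and in finite-sample location estimation (Gupta et al., 2023). This article concerns the smoothed Fisher information

$$\mathcal I_t(f)=\int_{\mathbb R^d}\frac{|\nabla (f*\varphi_t)(x)|^2}{(f*\varphi_t)(x)}\,dx, \tag{1}$$

which is to be estimated from i.i.d. data $\mu_1,\dots,\mu_n\sim f$. For $\alpha$-Hölder densities bounded above and below on $[-1,1]$, Kotekal (2025) showed that the minimax absolute error has order

$$\frac1{\sqrt n\,t^2}\wedge\frac1{\sqrt n\,t^{3/4}}\wedge\frac{n^{-\alpha/(2\alpha+1)}}{\sqrt t}. \tag{2}$$

That theorem has three restrictions: $d=1$, $\alpha\ge1$, and $t\notin(c,C)$ for some small $c$ and large $C$. We remove all three.

For small $t$, the rate (2) reflects only the jump of $f$ at the edge of its support. In general the interior contributes as well, and its contribution is not exhausted by the linear and quadratic terms familiar from classical functional estimation. When $\sqrt t$ is below the typical spacing $n^{-1/d}$ of the data, cubic and higher terms can dominate.

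### 1.1. Related work

The closest work is Kotekal (2025). Earlier, Cao et al. (2020) gave upper bounds for estimating (1) in one dimension, and Goldfeld et al. (2020) obtained the parametric rate for the smoothed entropy at fixed $t$.

Our methods draw on the unsmoothed theory. Expansion around a pilot estimator is used by Birgé & Massart (1995) and Laurent (1997). Estimating only selected multiresolution blocks of a polynomial functional is an idea of Kerkyacharian & Picard (1996), developed by Tchetgen et al. (2008) and Robins et al. (2008). In that theory, $\int f^3$ can be estimated at the same rate as $\int f^2$, so the cubic term creates no new phase.

The lower bounds use boundary perturbations as in Kotekal (2025), who credits Dou et al. (2024) with tuning their height and width separately. They also use random signs (Birgé & Massart, 1995), moment matching (Lepski et al., 1999), and cell-by-cell comparison of mixtures (Robins et al., 2009). What we add is an exact separation of the boundary contribution, a multiscale analysis that is uniform in $t$, and a two-scale prior which isolates a term of any prescribed order.

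### 1.2. Main contribution

Notation is collected in Appendix E. Let $\Omega=[-1,1]^d$, and fix $\alpha>0$ and constants $0<c_0<2^{-d}<C_0\wedge L$. Let $\mathcal F_\alpha$ be the set of densities on $\Omega$ such that:

- $c_0\le f\le C_0$;
- all derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$;
- those of order $\lceil\alpha\rceil-1$ are $(\alpha+1-\lceil\alpha\rceil)$-Hölder with constant $L$.

Beyond the bounds $c_0$ and $C_0$, we use only that this class is convex, lies in a Hölder ball, and contains the smooth densities close to uniform in Hölder norm. The results therefore also hold under the slightly different convention of Kotekal (2025). The minimax risk is

$$\mathcal M=\inf_{\widehat{\mathcal I}}\sup_{f\in\mathcal F_\alpha}E\big|\widehat{\mathcal I}-\mathcal I_t(f)\big|.$$

Write $\sigma=\sqrt t$ and $h_*=n^{-2/(4\alpha+d)}$. For integers $k\ge2$, put

$$q_k(h,r)=\frac1{h^2}\min\Big\{h^{2\alpha}r^{(k-2)\alpha},\ \frac{1}{nh^{d/2}(nr^d)^{(k-2)/2}}\Big\}.$$

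Note that $q_2=q_2(h)$ does not depend on $r$. For $t\le1$, define

$$R_\partial=\frac1{\sqrt n\,\sigma^{3/2}}\wedge\frac{n^{-\alpha/(2\alpha+1)}}{\sigma},\qquad R_1=\frac{\sigma^{\alpha-2}}{\sqrt n}\wedge\sigma^{2\alpha-2},$$

$$R_2=\sup_{\sigma\le h\le1}q_2(h)=\frac1{n\sigma^{2+d/2}}\wedge\begin{cases}\sigma^{2\alpha-2},&\alpha\le1,\\ h_*^{2\alpha-2},&\alpha>1,\end{cases}$$

$$R_k=\sup_{\sigma\le h\le r\le n^{-1/d}}q_k(h,r)\quad(k\ge3),\qquad R_+=\sum_{3\le k<d/(2\alpha)}R_k .$$

Empty sums and suprema are zero.

**Theorem 1.1.** *Let $d\ge1$, $\alpha>0$, and $n\ge1$. If $t\ge1$, then $\mathcal M\asymp 1/(\sqrt n\,t^2)$. If $0<t\le1$, then*

$$R_\partial+R_1+R_2+R_+\ \lesssim\ \mathcal M\ \lesssim\ R_\partial+R_1+R_2+R_+\log^{d/(2\alpha)}(en). \tag{3}$$

*If in addition $\alpha\ge d/6$, or $t>n^{-2/d}$, or $t\le n^{-4/(4\alpha+d)}$, then*

$$\mathcal M\asymp R_\partial+R_1+R_2. \tag{4}$$

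The theorem and the next two corollaries are deduced in Appendix D from the results of Sections 2 and 3.

**Corollary 1.2.** *The minimax risk has the order (2) for all $n\ge1$ and $t>0$ if and only if $\alpha\ge\alpha_d$, where*

$$\alpha_1=\frac{1+\sqrt{33}}8\approx0.843,\qquad \alpha_d=\frac{d+2}4\quad(d\ge2).$$

**Corollary 1.3.** *Let $3\le k<d/(2\alpha)$ and $\sigma=n^{-k/(2k\alpha+(k-1)d)}$. Then $R_k=\sigma^{k\alpha-2}$, and it exceeds every other term on the left of (3) by a positive power of $n$.*

*Remark 1.4.* The case $d=1$, $\alpha\ge1$ of Corollary 1.2 contains the minimax rate of Kotekal (2025) and proves the conjecture in Remark 1.5 of that paper.

*Remark 1.5.* The new phases occur even for Lipschitz densities. For $d=7$, $\alpha=1$, and $t=n^{-3/10}$, the risk is $n^{-3/20}$ up to logarithms, whereas $R_\partial+R_1+R_2\asymp n^{-7/40}$.

*Remark 1.6.* The bounds in (3) differ in order only when $\alpha<d/6$ and $n^{-4/(4\alpha+d)}<t\le n^{-2/d}$. There we determine the polynomial rate, but not the power of the logarithm.

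## 2. Minimax upper bound

We first separate the effect of the boundary. Define

$$w=\mathbb 1_\Omega*\varphi_t,\qquad \pi_x(y)=\frac{\varphi_t(x-y)\mathbb 1_\Omega(y)}{w(x)},\qquad Tu(x)=\int\pi_x(y)u(y)\,dy .$$

The operator $T$ is posterior expectation under the uniform prior, and $\int w\,Tu=\int_\Omega u$. With $g=Tf$, we have $p:=f*\varphi_t=wg$ and $c_0\le g\le C_0$ on all of $\mathbb R^d$.

Let $w_1=\mathbb 1_{[-1,1]}*\varphi_t$ in one dimension, and let $s=w_1'/w_1$. Then $\nabla\log w(x)=(s(x_i))_{i\le d}$. Since $\nabla\log p=\nabla\log w+\nabla g/g$,

$$\frac{|\nabla p|^2}p=2\nabla p\cdot\nabla\log w-p|\nabla\log w|^2+w\frac{|\nabla g|^2}g .$$

The function $s$ grows at most linearly, so each term is integrable. Integration gives

$$\mathcal I_t=\mathcal L_t+\mathcal J_t,\qquad \mathcal L_t(f)=\sum_{i=1}^d\int_\Omega\ell(y_i)f(y)\,dy,\qquad \mathcal J_t(f)=\int w\frac{|\nabla g|^2}g, \tag{5}$$

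where, with $Z\sim N(0,1)$,

$$\ell(y)=-E\big[2\sigma^{-1}Z\,s(y+\sigma Z)+s(y+\sigma Z)^2\big].$$

The term $\mathcal L_t$ is linear. The term $\mathcal J_t$ is the relative Fisher information with respect to the smoothed uniform law, and its denominator is bounded below.

### 2.1. High and low noise regimes: the linear term

If $n^{-2/(2\alpha+1)}\le t\le1$, let $\widehat{\mathcal L}_t$ be the sample mean of the function $y\mapsto\sum_i\ell(y_i)$.

For smaller $t$, let $\widehat{\mathcal L}_t=\sum_i\int_{-1}^1\ell\hat f_i$. Here $\hat f_i$ is a kernel estimator of the $i$-th marginal $f_i$ with $\sup_{|y|\le1}E|\hat f_i(y)-f_i(y)|\lesssim n^{-\alpha/(2\alpha+1)}$. The one-dimensional version of the kernel (6) below provides one.

**Theorem 2.1.** *If $t\le1$, then $\sup_{f\in\mathcal F_\alpha}E|\widehat{\mathcal L}_t-\mathcal L_t|\lesssim R_\partial$.*

### 2.2. High and low noise regimes: the nonlinear term

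Let $M=\lceil4d/(\alpha\wedge1)\rceil$. We set $\widehat{\mathcal J}_t=0$ in three *trivial cases*:

- $n<M+2$;
- $\alpha\le1$ and $\sigma\le h_*$;
- $\alpha>1$ and $\sigma\le n^{-1/2}$.

Otherwise, split the data into blocks $0,\dots,M+1$ of size $\lfloor n/(M+2)\rfloor$ and proceed in three steps.

*Scales.* Fix a nonzero smooth $\chi_0\ge0$ supported in the interior of $\Omega$. Let $(e_i)$ be an $L^2(\chi_0)$-orthonormal basis of the polynomials of degree less than $\alpha$. For $v\in\Omega$ and $j\ge0$, set

$$P_j(v,y)=2^{jd}\sum_ie_i(v)\,(e_i\chi_0)\big(v+2^j(y-v)\big),\qquad P_{-1}=0. \tag{6}$$

With $j_t=\lfloor\log_2(1/\sigma)\rfloor$, define

$$K_j(x,y)=\int\pi_x(v)(P_j-P_{j-1})(v,y)\,dv\quad(0\le j<j_t),$$

$$K_{j_t}(x,y)=\pi_x(y)-\int\pi_x(v)P_{j_t-1}(v,y)\,dv .$$

Then $g=\sum_{j=0}^{j_t}g_j$, where $g_j(x)=E K_j(x,\mu_1)$. Let $\hat g_j^{(i)}(x)$ be the average of $K_j(x,\cdot)$ over block $i$.

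*Pilot.* From block $0$, form the histogram with $\lceil n^{1/(4d)}\rceil$ equal bins per axis, and clip it to $[c_0,C_0]$. Call the result $\tilde f$, and put $\tilde g=T\tilde f$. By the binomial theorem,

$$\frac1g=\sum_{k=2}^{M+1}a_kg^{k-2}+\frac1g\Big(1-\frac g{\tilde g}\Big)^M,\qquad a_k=(-1)^k\binom M{k-1}\tilde g^{1-k}. \tag{7}$$

Up to a remainder, $\mathcal J_t$ is therefore the sum, over $2\le k\le M+1$ and $\mathbf j\in\{0,\dots,j_t\}^k$, of

$$U_{\mathbf j}=\int w\,a_k\,(\nabla g_{j_1}\cdot\nabla g_{j_2})\,g_{j_3}\cdots g_{j_k}.$$

Define $\widehat U_{\mathbf j}$ by replacing each $g_{j_i}$ with $\hat g_{j_i}^{(i)}$.

*Selection.* Let $h_1\le\dots\le h_k$ be the numbers $2^{-j_i}\in[\sigma,1]$ in increasing order. With $\rho(h)=h^\alpha\vee(nh^d)^{-1/2}$, set

$$\beta_{\mathbf j}=\frac1{h_1h_2}\prod_{i=1}^kh_i^\alpha,\qquad \tau_{\mathbf j}=\frac1{\sqrt n\,h_1h_2}\prod_{i=2}^k\rho(h_i).$$

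These will bound the size of $U_{\mathbf j}$ and the error of $\widehat U_{\mathbf j}$, respectively. The estimator is

$$\widehat{\mathcal J}_t=\sum_{\mathbf j:\ \tau_{\mathbf j}\le\beta_{\mathbf j}}\widehat U_{\mathbf j}.$$

**Theorem 2.2.** *If $t\le1$, then*

$$\sup_{f\in\mathcal F_\alpha}E|\widehat{\mathcal J}_t-\mathcal J_t|\lesssim R_\partial+R_1+R_2+R_+\log^{d/(2\alpha)}(en).$$

### 2.3. Very high noise regime

For $t\ge1$, let $\widehat{\mathcal I}_t$ be the Fisher information of $n^{-1}\sum_i\varphi_t(\cdot-\mu_i)$. Its analysis adapts Section 2.3 of Kotekal (2025).

**Theorem 2.3.** *If $t\ge1$, then $\sup_{f\in\mathcal F_\alpha}E|\widehat{\mathcal I}_t-\mathcal I_t|\lesssim1/(\sqrt n\,t^2)$.*

## 3. Minimax lower bound

All constructions perturb the uniform density $f_0=2^{-d}\mathbb 1_\Omega$. By (5),

$$\mathcal I_t\big(f_0(1+u)\big)-\mathcal I_t(f_0)=\mathcal L_t(f_0u)+2^{-d}\int w\frac{|\nabla Tu|^2}{1+Tu}. \tag{8}$$

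The last term is nonnegative, and the linear term can be made nonnegative by changing the sign of $u$. No Taylor remainder has to be controlled, which is what lets us treat intermediate noise levels.

**Theorem 3.1.** *For every fixed $t_0>0$, we have $\mathcal M\gtrsim1/(\sqrt n\,t^2)$ for all $t\ge t_0$. The constant may depend on $t_0$.*

**Theorem 3.2.** *If $t\le1$, then $\mathcal M\gtrsim R_\partial+R_1+R_2$.*

**Theorem 3.3.** *If $t\le1$ and $3\le k<d/(2\alpha)$, then $\mathcal M\gtrsim R_k$.*

We describe the construction for Theorem 3.3. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on $[-\frac18,\frac18]^d$. For a cube $S$ with center $y_S$ and side $h$, write $\psi_S(y)=\psi((y-y_S)/h)$.

Given $4h\le r\le1$, place $\asymp r^{-d}$ disjoint cubes $D$ of side $r$, called *cells*, in $[-\frac12,\frac12]^d$. In the central cube of side $r/4$ of each cell, where $\psi_D=1$, place $\asymp(r/h)^d$ disjoint cubes $S$ of side $h$. For amplitudes $a,b>0$ and independent uniform signs $\omega_S$, let

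$$u=\sum_D(\xi_Dv_D+\eta_Du_D),\qquad v_D=b\,\psi_D,\qquad u_D=a\sum_{S\subset D}\omega_S\psi_S. \tag{9}$$

Put $m=k-2$, and draw $m\xi_D\sim\mathrm{Binomial}(m,\frac12)$ independently. The two priors are

$$\Pi_+:\ \eta_D=\mathbb 1\{m\xi_D\text{ is odd}\},\qquad \Pi_-:\ \eta_D=\mathbb 1\{m\xi_D\text{ is even}\}. \tag{10}$$

Thus the parity of the height of a wide bump determines whether a fine oscillation is placed on top of it.

## 4. Estimation of mutual information and entropy

Let $\mu\sim f$ and $X_t\mid\mu\sim N(\mu,tI_d)$. The I-MMSE identity (Guo et al., 2005) gives

$$I(X_t;\mu)=\frac12\int_t^\infty\Big(\frac ds-\mathcal I_s\Big)ds.$$

Following Kotekal (2025), we define $\widehat I(t)$ by substituting an estimator for $\mathcal I_s$. We use $\widehat{\mathcal L}_s+\widehat{\mathcal J}_s$ for $s<1$, and the estimator of Theorem 2.3 for $s\ge1$.

**Theorem 4.1.** *For all $d\ge1$ and $\alpha>0$,*

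$$\sup_{f\in\mathcal F_\alpha}E\sup_{t>0}\big|\widehat I(t)-I(X_t;\mu)\big|\lesssim n^{-1/2}+n^{-4\alpha/(4\alpha+d)}.$$

*Proof.* It suffices to integrate the risk bounds of Section 2 over all noise levels. The range $t\ge1$ contributes $O(n^{-1/2})$, and so does $\int_0^1(R_\partial+R_1)\,\sigma\,d\sigma$. Splitting at $h_*$ gives $\int_0^1R_2\,\sigma\,d\sigma\lesssim h_*^{2\alpha}=n^{-4\alpha/(4\alpha+d)}$.

By Lemma D.1, the term containing $R_+$ is $O(R_2)$ for $\sigma\le h_*$. By the same lemma, its integral over $\sigma>h_*$ is $O\big(n^{-4\alpha/(2\alpha+d)}\log^{1+d/(2\alpha)}(en)\big)=O(h_*^{2\alpha})$. $\square$

The same bound holds for the entropy of $f*\varphi_t$, which equals $I(X_t;\mu)+\frac d2\log(2\pi et)$. Both are therefore estimable at the parametric rate, simultaneously in $t$, when $\alpha\ge d/4$.

## 5. Proof ideas

### 5.1. Upper bound: the estimation error

The term $U_{\mathbf j}$ costs $\beta_{\mathbf j}$ if it is dropped and $\tau_{\mathbf j}$ if it is estimated. Scales coarser than $n^{-1/d}$ are harmless, because $\rho$ is summable over them.

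Each additional scale $r<n^{-1/d}$ multiplies the size of a term by $r^\alpha$ and its estimation error by $(nr^d)^{-1/2}>1$. This tradeoff produces $q_k$. Once $k\alpha\ge d/2$, terms with $k$ such scales are small enough to ignore.

### 5.2. Lower bound: the functional separation

The difference between the priors (10) acts as an $m$-th finite difference in $\xi_D$. After averaging over signs, it also acts as a second difference in $\eta_D$. Hence a cell is uninformative unless it contains $m+2$ observations, two of which share a small cube.

Applied to $\mathcal J_t$, the same differences remove every term of order below $k$. What remains is essentially $\int w|\nabla Tu_D|^2(Tv_D)^m$. This is positive because $v_D=b$ on the support of $u_D$.

# Appendices

## A. Proofs: upper bound

Let $\bar x$ be the point of $\Omega$ nearest to $x$, and put

$$z(x)=|x-\bar x|/\sigma,\qquad W=(1+z)^{2d},\qquad \kappa_h(v)=h^{-d}e^{-|v|/h}.$$

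The following three lemmas assume $t\le1$ and $f\in\mathcal F_\alpha$. They are proved in Appendix C.

**Lemma A.1.**

(i) *We have $(1+z)^{-d}e^{-z^2/2}\lesssim w\le e^{-z^2/2}$, and $\int wW^k\lesssim1$ for each fixed $k$.*

(ii) *We have $\pi_x(y)+\sigma|\nabla_x\pi_x(y)|\lesssim W(x)\varphi_{2t}(y-\bar x)$.*

(iii) *If $u\in C^1(\Omega)$, then $|\nabla Tu|^2\le T(|\nabla u|^2)$. Also $|Tu(x)-u(y)|\lesssim(\sigma+|x-y|)\|\nabla u\|_\infty$ for $x\in\mathbb R^d$ and $y\in\Omega$.*

(iv) *We have $\mathcal J_t(f)\lesssim\sigma^{2(\alpha\wedge1)-2}$.*

**Lemma A.2.** *For $|y|\le1$, we have $|\ell(y)|\lesssim\sigma^{-2}e^{-(1-|y|)/\sigma}$.*

**Lemma A.3.** *For $0\le j\le j_t$ and $h=2^{-j}$,*

$$|K_j(x,y)|+h|\nabla_xK_j(x,y)|\lesssim W(x)\kappa_h(\bar x-y),\qquad |g_j|+h|\nabla g_j|\lesssim Wh^\alpha .$$

We will often use the following immediate bounds:

$$R_\partial\ge\frac1{\sqrt n\,\sigma},\qquad q_2(h)\ge\frac{h^{2\alpha-2}}n\ \ (h\le1),\qquad q_2(h)\ge\frac{h^{2\alpha-2}}{\sqrt n}\ \ (h\le n^{-1/d}). \tag{11}$$

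### A.1. Proof of Theorem 2.1

Lemma A.2 gives $\int_{-1}^1\ell^2\lesssim\sigma^{-3}$ and $\int_{-1}^1|\ell|\lesssim\sigma^{-1}$. The sample mean therefore has error $O(n^{-1/2}\sigma^{-3/2})$, and the kernel estimator has error $O(n^{-\alpha/(2\alpha+1)}/\sigma)$. Each is used where its bound is the smaller one. $\square$

### A.2. Proof of Theorem 2.2

In the trivial cases, Lemma A.1(iv), the formula for $R_2$, and (11) give $\mathcal J_t\lesssim R_\partial+R_2$. We exclude these cases from now on. Then $j_t\lesssim\log(en)$. Moreover, if $\alpha\le1$ then $\sigma>h_*$, so

$$R_1=n^{-1/2}\sigma^{\alpha-2},\qquad R_2=n^{-1}\sigma^{-2-d/2}\qquad(\alpha\le1). \tag{12}$$

**Proposition A.4.** *We have $|U_{\mathbf j}|\lesssim\beta_{\mathbf j}$ and $E|\widehat U_{\mathbf j}-U_{\mathbf j}|\lesssim\tau_{\mathbf j}$.*

*Proof.* Condition on block $0$. Since $|a_k|\lesssim1$ and $2^{j_1+j_2}\le1/(h_1h_2)$, the first claim follows from Lemmas A.3 and A.1(i).

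For the second, write the inner product in coordinates, factor out $2^{j_1+j_2}$, and order the factors by scale. This leaves $d$ integrals of the form

$$\int wa_k\Big[\prod_{i=1}^k(\gamma_i+\zeta_i)-\prod_{i=1}^k\gamma_i\Big].$$

Here the $\gamma_i$ are deterministic with $|\gamma_i|\lesssim Wh_i^\alpha$, and the $\zeta_i$ are independent centered random fields. Lemma A.3 and the bound $\kappa_h*\kappa_h\lesssim\kappa_{2h}$ give

$$|E\zeta_i(x)\zeta_i(x')|\lesssim n^{-1}W(x)W(x')\big(1+\kappa_{2h_i}(\bar x-\bar x')\big). \tag{13}$$

For $h\ge\sigma$, we have $\kappa_{2h}(\bar x-\bar x')\le e^{z(x')}\kappa_{2h}(\bar x-x')$. Also $wW^ke^z\lesssim1$ by Lemma A.1(i). Hence

$$\iint (wW^k)(x)\,(wW^k)(x')\big(1+\kappa_{2h}(\bar x-\bar x')\big)\,dx\,dx'\lesssim1. \tag{14}$$

Expand the product. Consider the term containing $\zeta_i$ exactly for $i$ in a nonempty set $I$, and let $i_0=\min I$. In its second moment, bound the last factor of (13) by $Ch_i^{-d}$ for $i\in I\setminus\{i_0\}$, and apply (14) for $i_0$. The $L^2$ norm of the term is then at most a constant times

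$$n^{-1/2}\prod_{i\notin I}h_i^\alpha\prod_{i\in I\setminus\{i_0\}}(nh_i^d)^{-1/2}\le n^{-1/2}\prod_{i=2}^k\rho(h_i).$$

When $i_0\ne1$, the last step uses $h_1^\alpha\le\rho(h_{i_0})$. Summing over $I$ finishes the proof. $\square$

**Proposition A.5.** *We have $\sum_{\mathbf j}\beta_{\mathbf j}\wedge\tau_{\mathbf j}\lesssim R_\partial+R_1+R_2+R_+\log^{d/(2\alpha)}(en)$.*

*Proof.* At the cost of a constant, we may sum over ordered dyadic tuples $\sigma\le h_1\le\dots\le h_k\le1$. Put $r_n=n^{-1/d}$.

An entry $h_i$ with $i\ge3$ multiplies both $\beta$ and $\tau$ by at most $\rho(h_i)$, and the dyadic sum $\sum_{r_n<h\le1}\rho(h)$ is $O(1)$. We can therefore sum out all entries with $i\ge3$ and $h_i>r_n$. It remains to bound the sum $\Sigma_2$ over all pairs and, for $3\le k\le M+1$, the sum $\Sigma_k$ over $k$-tuples with $h_k\le r_n$.

*Pairs.* We have

$$\Sigma_2\le\sum_{h_1\le h_2}\frac{h_2^{\alpha-1}}{\sqrt n\,h_1}+\sum_{h_1\le h_2}\Big[(h_1h_2)^{\alpha-1}\wedge\frac1{nh_1h_2^{1+d/2}}\Big].$$

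The first sum is $O(R_1)$ if $\alpha<1$, by (12), and $O(R_\partial)$ if $\alpha>1$, by (11). If $\alpha=1$, it is $O((j_t+1)/(\sqrt n\sigma))$. This is again $O(R_\partial)$, because $j_t+1\lesssim\sigma^{-1/2}\wedge n^{1/6}$.

The second sum is always $O(n^{-1}\sigma^{-2-d/2})$, which suffices for $\alpha\le1$. For $\alpha>1$, fix $h_2/h_1=2^i$ and put $h=\sqrt{h_1h_2}$. The summand becomes

$$h^{2\alpha-2}\wedge(n2^{id/4})^{-1}h^{-2-d/2}.$$

Summing the geometric series on each side of the crossing point gives $O\big((n2^{id/4})^{-4(\alpha-1)/(4\alpha+d)}\big)$. The sum over $i\ge0$ is then $O(h_*^{2\alpha-2})$. Thus the second sum is $O(R_2)$ in all cases.

*Tuples with $k\ge3$ and $k\alpha\ge d/2$.* We may assume $\sigma\le r_n$. Using only $\beta$,

$$\Sigma_k\lesssim r_n^{(k-2)\alpha}\Big(\sum_{\sigma\le h\le r_n}h^{\alpha-1}\Big)^2,\qquad\text{and}\qquad r_n^{k\alpha}\le n^{-1/2}=\frac1{nr_n^{d/2}}.$$

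If $\alpha>1$, this gives $\Sigma_k\lesssim r_n^{k\alpha-2}\le q_2(r_n)\le R_2$. If $\alpha\le1$, the inner sum is $O(r_n^\alpha/\sigma)$, so $\Sigma_k\lesssim\sigma^{-2}n^{-1/2}\le R_2$ by (12).

*Tuples with $k\ge3$ and $k\alpha<d/2$.* Here $\rho(h_i)=(nh_i^d)^{-1/2}$ for all $i$. Put $h=\sqrt{h_1h_2}$ and $r=(h_3\cdots h_k)^{1/(k-2)}$. Then $\sigma\le h\le h_2\le r\le r_n$, so $\beta\wedge\tau\le q_k(h,r)\le R_k$. The number of tuples is at most $(j_t+1)^k\lesssim\log^{d/(2\alpha)}(en)$. $\square$

*Proof of Theorem 2.2.* The histogram has bias $O(n^{-(\alpha\wedge1)/(4d)})$. Its bins have volume $\asymp n^{-1/4}$, so by Hoeffding's inequality its stochastic error at each point has $L^M$ norm $O(n^{-1/4})$. Clipping does not increase the error. By Jensen's inequality and the choice of $M$,

$$\sup_xE|\tilde g(x)-g(x)|^M\le\sup_{y\in\Omega}E|\tilde f(y)-f(y)|^M\lesssim1/n.$$

The remainder in (7) thus contributes $O(\mathcal J_t/n)$, which is $O(R_2)$ by Lemma A.1(iv) and (11). Propositions A.4 and A.5 bound the rest of the error. $\square$

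### A.3. Proof of Theorem 2.3

For any law of $\mu$ on $\Omega$, let $p(x)=E\varphi_t(x-\mu)$ and $N(x)=E[\mu\varphi_t(x-\mu)]$. Since $\nabla p=(N-xp)/t$,

$$\mathcal I_t=\frac dt-\frac{E|\mu|^2}{t^2}+\frac1{t^2}\int\frac{|N|^2}p .$$

This holds for both the true and the empirical law. In both cases $(p,N)$ lies in the convex cone $\{|N|\le\sqrt d\,p\}$, on which $|N|^2/p$ has bounded gradient. Therefore

$$t^2E|\widehat{\mathcal I}_t-\mathcal I_t|\lesssim\frac1{\sqrt n}+\int E\big(|\hat p-p|+|\widehat N-N|\big)\lesssim\frac1{\sqrt n}\Big(1+\int\sup_{y\in\Omega}\varphi_t(x-y)\,dx\Big).$$

The last integral is bounded uniformly over $t\ge1$. $\square$

## B. Proofs: lower bound

For any statistic $\hat\theta$ and numbers $\theta_0\le\theta_1$, we have $|\hat\theta-\theta_0|+(\theta_1-\hat\theta)_+\ge\theta_1-\theta_0$. Integrating gives Le Cam's bound

$$E_P|\hat\theta-\theta_0|+E_Q(\theta_1-\hat\theta)_+\ge(\theta_1-\theta_0)\big(1-d_{\rm TV}(P,Q)\big). \tag{15}$$

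We also use $1-d_{\rm TV}\ge1/(2+2\chi^2)$ and $d_{\rm TV}\le d_{\rm H}$ (Tsybakov, 2009, Section 2.4).

**Lemma B.1.** *If both $f_0(1+u)$ and $f_0(1-u)$ lie in $\mathcal F_\alpha$, then for every $t>0$,*

$$\mathcal M\gtrsim\frac{|\mathcal L_t(f_0u)|+\int w|\nabla Tu|^2}{1+\sqrt n\,\|u\|_2}.$$

*Proof.* Assume $u\neq0$, and choose its sign so that $\mathcal L_t(f_0u)\ge0$. By (8), the difference $\mathcal I_t(f_0(1+u))-\mathcal I_t(f_0)$ is at least a constant times the numerator.

Divide the segment between these two densities into $N=\lceil\sqrt n\|u\|_2\rceil$ equal parts. Some part accounts for at least a fraction $1/N$ of the difference. Its endpoints lie in $\mathcal F_\alpha$ and have $\chi^2$-divergence $O(1/n)$, so their $n$-fold products have bounded $\chi^2$-divergence. Now apply (15). $\square$

**Lemma B.2.** *There is a constant $A_0\ge4$ with the following property. If $A_0\sigma\le h\le1$ and $u=a\sum_S\pm\psi_S$, where the sum runs over $N$ disjoint cubes of side $h$ in $\Omega$, then for every choice of signs,*

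$$\int w|\nabla Tu|^2\asymp Na^2h^{d-2},\qquad \int w(Tu)^2\lesssim Na^2h^d .$$

*Proof.* The upper bounds follow from Lemma A.1(iii), Jensen's inequality, and the identity $\int wTv=\int_\Omega v$.

On $\Omega$, Lemma A.1 gives $w\gtrsim1$ and $|Tu-u|\lesssim a\sigma/h$. Since $u$ has mean zero on each $S$,

$$\inf_{c\in\mathbb R}\|Tu-c\|_{L^2(S)}\ge ah^{d/2}\big(\|\psi\|_2-C/A_0\big).$$

For large $A_0$, the Poincaré inequality on $S$ gives $\int_S|\nabla Tu|^2\gtrsim a^2h^{d-2}$. Sum over $S$. $\square$

Below, $A\ge A_0$ is a large constant, and $\epsilon>0$ is a small constant chosen after $A$. A sum of disjoint bumps of width $h\le1$ with coefficients at most $\epsilon h^\alpha$ has Hölder norm $O(\epsilon)$. Hence all the perturbed densities belong to $\mathcal F_\alpha$.

### B.1. Proof of Theorem 3.1

Take $u(y)=\epsilon y_1$, so that $\partial_1Tu(x)=\epsilon t^{-1}\mathrm{Var}_{\pi_x}(y_1)$. Since $2^{-d}w$ is a probability density, Jensen's inequality gives

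$$\int w|\nabla Tu|^2\ge2^d\epsilon^2t^{-2}e(t)^2,\qquad e(t)=\int2^{-d}w(x)\,\mathrm{Var}_{\pi_x}(y_1)\,dx .$$

The quantity $e(t)$ is the minimum mean squared error for a uniform variable on $[-1,1]$ observed in $N(0,t)$ noise. It is positive because the posterior has a density. It is nondecreasing in $t$ because further independent noise cannot reduce the error. Thus $e(t)\ge e(t_0)>0$, and Lemma B.1 gives the claim. $\square$

### B.2. Proof of Theorem 3.2

If $\sigma\ge1/A$, then $R_\partial+R_1+R_2\lesssim n^{-1/2}$ and Theorem 3.1 applies. Assume $\sigma<1/A$.

*The term $R_\partial$.* Choose a smooth function $\chi_1$ on $[0,\infty)$ with integral zero, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac34,\infty)$. Set

$$h=A\sigma\vee n^{-1/(2\alpha+1)},\qquad u(y)=\epsilon h^\alpha\chi_1\big((1-|y_1|)/h\big).$$

Apply (5) to the uniform density in one dimension. Since $w_1\le1$ and $w_1'(x)=\varphi_t(x+1)-\varphi_t(x-1)$,

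$$\int_{-1}^1\ell=\int\frac{(w_1')^2}{w_1}\ge\int_{1-\sigma}^{1+\sigma}(w_1')^2\ge\frac c\sigma .$$

Only the coordinate $i=1$ contributes to $\mathcal L_t(f_0u)$, because $u$ integrates to zero in $y_1$. Lemma A.2 therefore gives, for large $A$,

$$\mathcal L_t(f_0u)\ge\frac{\epsilon h^\alpha}{2\sigma}\big(c-Ce^{-h/(4\sigma)}\big)\gtrsim\frac{h^\alpha}\sigma.$$

Since $\|u\|_2\lesssim h^{\alpha+1/2}$ and $nh^{2\alpha+1}\ge1$, Lemma B.1 yields $\mathcal M\gtrsim\sigma^{-1}(nh)^{-1/2}\asymp R_\partial$.

*The term $R_1$.* In Lemma B.2, take $h=A\sigma$, $a=\epsilon h^\alpha$, and $N\asymp h^{-d}$. Lemma B.1 gives

$$\mathcal M\gtrsim\frac{\sigma^{2\alpha-2}}{1+\sqrt n\,\sigma^\alpha}\asymp R_1.$$

*The term $R_2$.* Fix $h_0\in[\sigma,1]$. If $Ah_0>1$, then $q_2(h_0)\lesssim1/n\le R_\partial$. Otherwise, set $h=Ah_0$ and $a^2=\epsilon^2h^2q_2(h)$. Let $u_\omega=a\sum_S\omega_S\psi_S$, with $\asymp h^{-d}$ cubes and independent uniform signs. For an independent copy $\omega'$, the resulting mixture $Q$ of product laws satisfies

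$$1+\chi^2(Q\,\|\,f_0^{\otimes n})=E\Big(1+\int f_0u_\omega u_{\omega'}\Big)^n\le E\exp\Big(n\int f_0u_\omega u_{\omega'}\Big)\le e^{Cn^2a^4h^d}\lesssim1 .$$

By symmetry, the event $\mathcal L_t(f_0u_\omega)\ge0$ has probability at least $1/2$. Conditioning the prior on it multiplies $1+\chi^2$ by at most $4$. On this event, (8) and Lemma B.2 give

$$\mathcal I_t(f_0(1+u_\omega))-\mathcal I_t(f_0)\gtrsim a^2/h^2\asymp q_2(h_0).$$

Apply (15) and take the supremum over $h_0$. $\square$

### B.3. Proof of Theorem 3.3

Fix $\sigma\le h_0\le r_0\le n^{-1/d}$, and set $h=Ah_0$ and $r=A^2r_0$. If $r>1$, then $n<A^{2d}$. In that case (11) gives $q_k(h_0,r_0)\le h_0^{2\alpha-2}\lesssim R_2$, and Theorem 3.2 applies.

Assume now $r\le1$. Use the priors (9)–(10) with

$$b=\epsilon r^\alpha,\qquad a^2=\epsilon^2h^2r^{-m\alpha}q_k(h,r)\le\epsilon^2h^{2\alpha}.$$

Write $E_\pm$ for expectation under $\Pi_\pm$ and $Q_\pm$ for the marginal law of the data. Let $\theta_\pm=E_\pm\mathcal I_t$. For a function $F$ of the variables $(\xi,\eta)$ of one cell, (10) gives

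$$(E_--E_+)F=2^{-m}\sum_{i=0}^m(-1)^i\binom mi\big[F(i/m,1)-F(i/m,0)\big]. \tag{16}$$

**Proposition B.3.** *For fixed $A$ and small enough $\epsilon$, we have $d_{\rm TV}(Q_+,Q_-)\le1/2$.*

*Proof.* Every density in either prior gives mass $(r/2)^d$ to each cell and equals $f_0$ outside the cells. The allocation of observations to cells is therefore independent of the prior variables and has the same law under $Q_+$ and $Q_-$. Given the allocation, different cells are independent.

The $N$ observations in a cell $D$ have density

$$p_\pm(y_1,\dots,y_N)=E_\pm\prod_{i=1}^N\big(1+\xi v_D(y_i)+\eta u_D(y_i)\big)\ge2^{-N}$$

with respect to the uniform law on $D^N$. Expand the product into $3^N$ terms. By (16), a term contributes to $p_+-p_-$ only if it has at least $m$ factors $v_D$ and at least one factor $u_D$. Averaging over signs then removes it unless it has two factors $u_D$ evaluated in the same small cube. Hence

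$$|p_+-p_-|\le3^Nb^ma^2\,\mathbb 1\{N\ge k\}\,\mathbb 1\{\text{two points share a small cube}\}.$$

The last event has uniform probability at most $N^2(h/r)^d$. Therefore

$$d_{\rm H}^2(p_+,p_-)\le18^NN^2b^{2m}a^4(h/r)^d\,\mathbb 1\{N\ge k\}.$$

A cell receives $N$ observations with probability at most $(nr^d)^N/N!$, and $nr^d\le A^{2d}$. Squared Hellinger distance is subadditive over products, so averaging over the allocation gives

$$d_{\rm H}^2(Q_+,Q_-)\le C_A\,r^{-d}(nr^d)^{m+2}b^{2m}a^4(h/r)^d=C_A\,n^2h^da^4(nr^db^2)^m\le C_A\,\epsilon^{2k}.$$

The constant $C_A$ does not depend on $\epsilon$, and the claim follows. $\square$

**Proposition B.4.** *For large $A$ and small $\epsilon$, we have $\theta_--\theta_+\gtrsim a^2b^m/h^2=\epsilon^kq_k(h,r)$.*

*Proof.* In this proof, constants do not depend on $A$ or $\epsilon$. We change the prior from $\Pi_+$ to $\Pi_-$ one cell at a time. Fix a cell $D$ and the variables of all other cells. Let $F(\xi,\eta)$ be the value of $\mathcal I_t$, averaged over the signs in $D$, for $(\xi,\eta)\in[0,1]\times[-1,1]$.

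The function $F$ is smooth and even in $\eta$, so $F(\xi,1)-F(\xi,0)$ is half of a centered second difference. By (16) and the integral formula for finite differences,

$$(E_--E_+)F\ge\tfrac12(2m)^{-m}\inf_{\xi,\eta}\,(-1)^m\partial_\xi^m\partial_\eta^2F. \tag{17}$$

We bound this derivative for each fixed choice of signs. The linear term in (8) does not contribute. Put $G=1+Tu$, $V=Tv_D$, and $U=Tu_D$. Then $G$ is affine in $(\xi,\eta)$, with slopes $V$ and $U$. Since $T$ is an averaging operator, and by Lemma A.1(iii),

$$|G-1|\le2\epsilon,\qquad|\nabla G|\lesssim\epsilon/h,\qquad|V|\le b,\qquad|\nabla V|\lesssim b/r\le b/(Ah).$$

Apply Leibniz's rule to $|\nabla G|^2\cdot G^{-1}$. When both $\eta$-derivatives fall on $|\nabla G|^2$, we obtain $(-1)^m\,2\,m!\,|\nabla U|^2V^mG^{-m-1}$. The other terms are bounded multiples of

$$(\nabla U\cdot\nabla V)UV^{m-1},\qquad|\nabla V|^2U^2V^{m-2},\qquad(\nabla G\cdot\nabla U)UV^m,$$

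$$(\nabla G\cdot\nabla V)U^2V^{m-1},\qquad|\nabla G|^2U^2V^m,$$

where the second is absent if $m=1$. Consequently,

$$(-1)^m\partial_\xi^m\partial_\eta^2\frac{|\nabla G|^2}G=2\,m!\,|\nabla U|^2V^m+O\Big((\epsilon+A^{-1})\,b^m\big(|\nabla U|^2+h^{-2}U^2\big)\Big). \tag{18}$$

Let $\mathcal E=a^2h^{-2}r^d$. Lemma B.2 gives $\int w|\nabla U|^2\asymp\mathcal E$ and $h^{-2}\int wU^2\lesssim\mathcal E$. Since $v_D=b$ on the support of $u_D$, Lemma A.1(iii) also gives

$$\int w|\nabla U|^2|V-b|\le\int_\Omega|\nabla u_D(y)|^2\int\varphi_t(x-y)\,|V(x)-v_D(y)|\,dx\,dy\lesssim\frac{b\sigma}r\,\mathcal E\le\frac bA\,\mathcal E .$$

Now use $|V^m-b^m|\le mb^{m-1}|V-b|$. The integral of (18) against $w$ is at least

$$\big(c-C(\epsilon+A^{-1})\big)b^m\mathcal E.$$

By (17), each cell contributes $\gtrsim b^m\mathcal E$ to $\theta_--\theta_+$. There are $\asymp r^{-d}$ cells. $\square$

**Proposition B.5.** *Under either prior, the standard deviation of $\mathcal I_t$ is $O(R_\partial+R_2)$.*

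*Proof.* Let $\Gamma=h^{\alpha-1}+r^{\alpha-1}$. Resampling the variables of one cell $D$ changes $u$ by a function $\delta$ supported in $D$, with $|\delta|\lesssim1$ and $|\nabla\delta|\lesssim\Gamma$.

Lemma A.2 gives $|\ell|\lesssim1$ on $[-\frac12,\frac12]$, so $\mathcal L_t$ changes by $O(r^d)$. Along the segment between the two perturbations, $|\nabla G|\lesssim\Gamma$. By Lemma A.1(iii) and $w\le1$, the change in $\mathcal J_t$ is at most a constant times

$$\int w\big(\Gamma|\nabla T\delta|+\Gamma^2|T\delta|\big)\lesssim\Gamma^2\int w\sqrt{T\mathbb 1_D}\le\Gamma^2\int\sqrt{\mathbb 1_D*\varphi_t}\lesssim\Gamma^2r^d .$$

The last step uses $\sigma\le r$ and $(\mathbb 1_D*\varphi_t)(x)\le e^{-\mathrm{dist}(x,D)^2/(2t)}$.

By the Efron–Stein inequality, a function of independent variables whose value changes by at most $c_i$ when the $i$-th variable changes has variance at most $\sum_ic_i^2$. The standard deviation is therefore

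$$O\big((1+\Gamma^2)r^{d/2}\big)=O\big(n^{-1/2}(1+h_0^{2\alpha-2}+r_0^{2\alpha-2})\big).$$

This is $O(R_\partial+R_2)$ by (11). $\square$

*Proof of Theorem 3.3.* By Proposition B.5, an estimator with maximum risk $\mathcal R$ satisfies

$$E_{Q_\pm}|\widehat{\mathcal I}-\theta_\pm|\le\mathcal R+C(R_\partial+R_2).$$

Combining (15) with Propositions B.3 and B.4 gives

$$q_k(h_0,r_0)\asymp q_k(h,r)\lesssim\mathcal M+R_\partial+R_2\lesssim\mathcal M,$$

where the last step is Theorem 3.2. Take the supremum over $(h_0,r_0)$. $\square$

## C. Technical tools

*Proof of Lemma A.1.* (i) By convexity, $|x-y|^2\ge|x-\bar x|^2+|y-\bar x|^2$ for $y\in\Omega$. Hence

$$\varphi_t(x-y)\le e^{-z^2/2}\varphi_t(y-\bar x), \tag{19}$$

which gives the upper bound on $w$. The set $\{y\in\Omega:|y-\bar x|\le\sigma/(1+z)\}$ has volume $\gtrsim\sigma^d(1+z)^{-d}$, and on it $|x-y|^2/t\le z^2+3$. This gives the lower bound. Finally, $z(x)\le|x-y|/\sigma$ for every $y\in\Omega$, so $\int wW^k$ is bounded by $2^d$ times a Gaussian moment.

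(ii) By (19) and (i), $\pi_x(y)\lesssim(1+z)^d\varphi_t(y-\bar x)$. The mean $m_x$ of $\pi_x$ therefore satisfies $|m_x-\bar x|\lesssim(1+z)^d\sigma$. The claim follows from $\nabla_x\pi_x(y)=t^{-1}(y-m_x)\pi_x(y)$.

(iii) The law $\pi_x$ is a Gaussian with covariance $tI_d$ conditioned on a convex set. Such a law satisfies $\mathrm{Var}_{\pi_x}(u)\le t\int|\nabla u|^2\pi_x$ (Brascamp & Lieb, 1976). For a unit vector $e$, the Cauchy–Schwarz inequality then gives

$$|e\cdot\nabla Tu(x)|^2=t^{-2}\,\mathrm{Cov}_{\pi_x}(e\cdot y,u(y))^2\le T(|\nabla u|^2)(x).$$

In particular, $Tu$ is $\|\nabla u\|_\infty$-Lipschitz. Also $|Tu(y)-u(y)|\lesssim\sigma\|\nabla u\|_\infty$ for $y\in\Omega$, by (ii). Together these prove the second claim.

(iv) Since $\int\nabla_x\pi_x(y)\,dy=0$, we have $\nabla g(x)=\int\nabla_x\pi_x(y)(f(y)-f(\bar x))\,dy$. By (ii), $|\nabla g|\lesssim W\sigma^{(\alpha\wedge1)-1}$. Now use (i) and $g\ge c_0$. $\square$

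*Proof of Lemma A.2.* We have $|w_1'(x)|\le\varphi_t(|x|-1)$. By Lemma A.1(i) in one dimension,

$$\sigma|s(x)|\lesssim\begin{cases}e^{-(1-|x|)^2/(2t)},&|x|\le1,\\ 1+(|x|-1)/\sigma,&|x|>1.\end{cases}$$

Both bounds are $O(e^{(|x|-1)/\sigma})$. Hence $|s(y+\sigma Z)|\lesssim\sigma^{-1}e^{-(1-|y|)/\sigma}e^{|Z|}$. Substitute this into the definition of $\ell$. $\square$

*Proof of Lemma A.3.* In (6), change variables by $y=(1-h)v+hy'$. The integrand is supported on $y'\in\Omega$, so $y\in\Omega$ by convexity, and $|y-v|\le2\sqrt d\,h$. Thus

$$|P_j(v,y)|+h|\nabla_vP_j(v,y)|\lesssim h^{-d}\,\mathbb 1\{|y-v|\le2\sqrt d\,h\}. \tag{20}$$

Let $q$ be a polynomial of degree less than $\alpha$. Expanding $y'\mapsto q((1-h)v+hy')$ in the basis $(e_i)$ and evaluating at $y'=v$ shows that $\int P_j(v,y)q(y)\,dy=q(v)$.

For $j\ge1$, the kernel $\Delta_j=P_j-P_{j-1}$ and its $v$-gradient therefore annihilate such polynomials. Subtracting the Taylor polynomial of $f$ at $v$ gives

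$$\|f-P_{j-1}f\|_\infty+\|\Delta_jf\|_\infty+h\|\nabla\Delta_jf\|_\infty\lesssim h^\alpha .$$

For $j=0$ this is immediate from (20). The bounds on $g_j=T\Delta_jf$ for $j<j_t$ now follow from Lemma A.1(iii). Those on $g_{j_t}=T(f-P_{j_t-1}f)$ follow from Lemma A.1(ii), since $2^{-j_t}\asymp\sigma$.

For the kernels, let $P$ be $P_j$ or $P_{j-1}$. Since $h\ge\sigma$, (20) gives

$$|P(v,y)|+h|\nabla_vP(v,y)|\lesssim\kappa_h(\bar x-y)\,e^{|v-\bar x|/\sigma}.$$

Moreover,

$$\nabla_x\int\pi_x(v)P(v,y)\,dv=\int\nabla_x\pi_x(v)\big(P(v,y)-P(\bar x,y)\big)\,dv.$$

The mean value theorem and Lemma A.1(ii) show that $\int\pi_x(v)P(v,y)\,dv$ satisfies the claimed kernel bound. The remaining term $\pi_x(y)$ in $K_{j_t}$ satisfies it by Lemma A.1(ii), because $\varphi_{2t}\lesssim\kappa_h$ when $h\asymp\sigma$. $\square$

## D. Auxiliary results

**Lemma D.1.** *For $k\ge3$ and $h\le n^{-1/d}$,*

$$h^2q_k(h,r)\le(h^dn^{-k})^{\alpha/(2\alpha+d)}\le n^{-(k+1)\alpha/(2\alpha+d)}. \tag{21}$$

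*If $\sigma\le h_*$, then $R_+\lesssim n^{-c}R_2$ for some $c=c(\alpha,d)>0$.*

*Proof.* For (21), bound the minimum in $q_k$ by the geometric mean of its two arguments, with weights $d/(2\alpha+d)$ and $2\alpha/(2\alpha+d)$.

Now let $\sigma\le h_*$ and $\sigma\le h\le r\le n^{-1/d}$. If $h\le h_*$, then

$$q_k(h,r)\le n^{-\alpha/d}h^{2\alpha-2}=n^{-\alpha/d}q_2(h)\le n^{-\alpha/d}R_2.$$

If $h>h_*$, then $q_k(h,r)\le h_*^{-2}n^{-4\alpha/(2\alpha+d)}$ by (21), while $R_2\ge q_2(h_*)=h_*^{-2}n^{-4\alpha/(4\alpha+d)}$. $\square$

*Proof of Theorem 1.1.* Theorems 2.3 and 3.1 cover $t\ge1$. The identity (5) and Theorems 2.1, 2.2, 3.2, and 3.3 give (3). If $\alpha\ge d/6$ or $t>n^{-2/d}$, then $R_+=0$. If $t\le h_*^2$, then Lemma D.1 absorbs the last term of (3) into $R_2$. This proves (4). $\square$

*Proof of Corollary 1.2.* The expression (2) equals $1/(\sqrt n\,t^2)$ for $t\ge1$ and $R_\partial$ for $t\le1$. At $\sigma=h_*$,

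$$\frac{R_2}{R_\partial}=\begin{cases}h_*^{2\alpha-1}n^{\alpha/(2\alpha+1)},&d=1,\\ h_*^{2\alpha-1/2}n^{1/2},&d\ge2.\end{cases}$$

This is bounded in $n$ exactly when $4\alpha^2-\alpha-2\ge0$ in the first case and $4\alpha\ge d+2$ in the second. Thus $\alpha\ge\alpha_d$ is necessary.

Conversely, let $\alpha\ge\alpha_d$. Then $\alpha>\frac12\vee\frac d6$, so (4) holds. The ratio $R_2/R_\partial$ increases in $\sigma$ up to $h_*$ and decreases afterwards, so $R_2\le R_\partial$.

If $\alpha\ge1$, then $R_1\le R_\partial$ by (11). Otherwise $d=1$, and we have both $R_1\le n^{-1/2}\sigma^{-3/2}$ and

$$\sigma R_1\le n^{-(2\alpha-1)/(2\alpha)}\le h_*^{2\alpha-1}\le n^{-\alpha/(2\alpha+1)}.$$

Hence $R_1\le R_\partial$ in this case too. $\square$

*Proof of Corollary 1.3.* At the stated noise level, $n\sigma^d$ is a negative power of $n$, and $n^2\sigma^d\ge\sqrt n$. The two arguments of the minimum in $q_k(\sigma,\sigma)$ agree, and the second is decreasing in $h$ and $r$. Therefore

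$$R_k=\sigma^{k\alpha-2}=\sigma^{-2}n^{-1/2}(n\sigma^d)^{-(k-1)/2}=\sigma^{-2}(\sigma^dn^{-k})^{\alpha/(2\alpha+d)}.$$

We have $R_\partial\le\sigma^{-2}n^{-1/2}$, and $R_j\le\sigma^{-2}n^{-1/2}(n\sigma^d)^{-(j-1)/2}$ for $1\le j<k$. Each of these is smaller than $R_k$ by a power of $n$. For $j>k$, (21) gives $R_j/R_k\le(n^2\sigma^d)^{-\alpha/(2\alpha+d)}$. $\square$

## E. Notation

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$ for a constant $C$ depending only on $(\alpha,d,L,c_0,C_0)$, and $a\asymp b$ when the inequality holds in both directions. Constants never depend on $n$ or $t$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $|\cdot|$ is the Euclidean norm. Cubes are axis-parallel, and they are called disjoint when their interiors are. Total variation distance is $d_{\rm TV}$, squared Hellinger distance is $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\chi^2(Q\,\|\,P)=\int(dQ/dP)^2\,dP-1$.
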